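# The Optimal Sampling Width for Sparse Monte-Carlo Planning with a Minimum Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse UCT plans in a large MDP by drawing at most $w$ outcomes of each action at each node of its search tree. For horizon $D$, $k$ actions, rewards in $[0,1]$ and minimum action gap $\Delta$, the analysis of Bjarnason, Fern, and Tadepalli asks for a width of $\tilde O(D^5/\Delta^2)$. We determine how much width is needed. Suppose that returns lie in $[0,R]$ and that every suboptimal action at every state loses at least $\Delta$, with ties among optimal actions allowed. We give a variant of Sparse UCT, which knows $R$ and $\Delta$ and uses a new backup, whose error probability after $(kw)^D$ rollouts is at most $\delta$ at width

$$O\!\left(\frac{R^2}{\Delta^2}\log\frac k\delta+\frac R\Delta\log D\right).$$

When $\Delta/R$ and $\delta$ are below absolute constants, we prove a matching lower bound for every planner confined to the sampled tree. The original setting is $R=D$, where the power of the horizon falls from five to two. We also reduce the width for unmodified Sparse UCT, in the limit of many rollouts, and show that it cannot attain the optimal order.

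## Introduction

When an action has very many outcomes, a Monte-Carlo tree search seldom sees the same successor twice. Sparse UCT (Bjarnason, Fern, and Tadepalli 2009) responds by keeping only $w$ sampled outcomes per action and reusing them. Its authors' main theorem states that if

$$w\ge 32\frac{D^4}{\Delta^2}\left(D\log\frac{16kD^5}{\Delta^2}+\log\frac D\delta\right),\tag{1}$$

then the probability $P_e(t,w)$ of recommending a suboptimal action after $t$ rollouts is at most $\mathrm{poly}(1/t)+\delta$.

A single decision among $k$ actions with payoffs in $[0,R]$ already requires a width of order $R^2\Delta^{-2}\log(k/\delta)$. In this paper we ask how much more is required by $D$ consecutive decisions, under the same gap assumption as (1). For small $\Delta/R$ and $\delta$, the answer is an additive term of order $(R/\Delta)\log D$. In particular, until $D$ is exponential in $R/\Delta$, planning needs no more width than one decision does, up to a constant factor. Attaining this bound requires a change in how values are backed up. Our results concern width, and we do not claim optimality in the total number of simulator calls.

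## The Sampling Width Problem

We consider MDPs with horizon $D$ and at most $k\ge2$ actions per state. A state records the number of steps remaining, and episodes that end early are padded with forced moves. An action produces a random outcome $(r,s')$ from a discrete distribution, and there is no bound on the number of states. Rewards are nonnegative, and their total along any trajectory is at most $R$. Rewards in $[0,1]$ give $R=D$, while a game that is simply won or lost has $R=1$.

Write $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. For $0<\Delta\le R$, let $\mathcal M(D,k,R,\Delta)$ be the class of such MDPs in which every gap is either zero or at least $\Delta$. This is the minimum Q-advantage assumption behind (1). In all constructions and proofs we rescale so that $R=1$. Logarithms are natural unless marked.

The *sparse tree* of width $w$ is rooted at the current state. Each action at each node has $w$ independently drawn outcomes, and each draw receives its own child, even if two draws coincide. A *width-$w$ planner* is any rule, possibly randomized, that recommends a root action from this tree and the class parameters. The definition covers algorithms that reveal the tree adaptively, including Sparse UCT.

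We make three contributions. First, we reduce the sufficient width for unmodified Sparse UCT as $t\to\infty$. Second, we introduce Corrected Sparse UCT and prove a finite-time guarantee at the width given in the abstract. Third, we show that this width is optimal among all width-$w$ planners when $\Delta/R$ and $\delta$ are small. After discussing earlier work, we present the results in that order.

## Planners for Large MDPs

Bound (1) adapts the analysis of sparse sampling (Kearns, Mansour, and Ng 2002), which makes every estimate in the tree accurate and adds the errors over the levels. The $\mathrm{poly}(1/t)$ term is imported from Kocsis and Szepesvári (2006). Shah, Xie, and Xu (2022) explain why the proof of that rate is incomplete, and we do not use it.

Later work has mainly studied total simulation cost. BRUE (Feldman and Domshlak 2014) and MDP-GapE (Jonsson et al. 2020) have gap-dependent guarantees that involve the number of possible successors. TrailBlazer (Grill, Valko, and Munos 2016) allows infinitely many successors and adapts its sample sizes from node to node. Belomestny (2026) obtains minimax cost exponents with multilevel estimators under regularity assumptions. Lev-Yehudi and Indelman (2026) share successors between nodes, using layers of width $\tilde O(D^4/\epsilon^2)$ for accuracy $\epsilon$ when density ratios are bounded. To our knowledge, the least sufficient width for $\mathcal M(D,k,R,\Delta)$ has not been determined before.

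Our constructions draw on several known ideas.

- Selecting and evaluating an action with separate samples is the double estimator (van Hasselt 2010). A related separation underlies BRUE.
- Steering rollouts away from finished parts of a sparse tree appears in Walsh, Goschin, and Littman (2010).
- We telescope estimators of increasing accuracy as in multilevel Monte Carlo (Giles 2008), and truncate a product of such series in the spirit of Sherstov (2013).
- Our signed weights use an operator version of the Poisson estimator (see Beskos et al. 2006).
- The lower bound uses moment-matching priors (Lepski, Nemirovski, and Spokoiny 1999).
- The exponential-moment recursion of the next section resembles one that O'Donoghue (2021) uses for posterior values.

## Sparse UCT

At a node visited $n$ times, Sparse UCT takes an untried action if there is one. Otherwise it maximizes the average observed return plus $c\sqrt{\log n/n_a}$, where $n_a$ counts uses of action $a$ and $c>0$ is fixed. The first $w$ uses of an action create children, and later uses choose uniformly among them. The root action with the best average is recommended.

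Let $\hat V$ and $\hat Q$ be the expectimax values of the sparse tree.

**Lemma 1.** *On any fixed sparse tree, the root averages of Sparse UCT converge almost surely to $\hat Q$.*

*Proof.* We show by induction from the leaves that at a node visited infinitely often, the action averages tend to $\hat Q$ and the overall average tends to $\hat V$.

An action used finitely often would have an index tending to infinity. But the action most used in the first $n$ visits had index at most $1+c\sqrt{\log n/(n/k-1)}$ at its last use, which is a contradiction for large $n$. So every action is used infinitely often. Each of its children has limiting frequency $1/w$, so its average tends to $\hat Q$.

An action with $\hat V-\hat Q=\gamma>0$ is eventually chosen only when its bonus exceeds $\gamma/2$, hence $O(\log n)$ times. The overall average therefore tends to $\hat V$. □

**Proposition 1.** *(a) Consider an MDP in $\mathcal M(D,k,R,\Delta)$ with at most $m$ optimal actions per state, and let $0<\delta<1$. If*

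$$w\ge\frac{R^2}{\Delta^2}\left((D-1)\log m+\log\frac{kD}{\delta}\right),$$

*then Sparse UCT satisfies $\limsup_{t\to\infty}P_e(t,w)\le\delta$.*

*(b) If $D\ge2$, $\Delta\le R/6$ and $w\le\frac{R^2}{144\Delta^2}\log\frac{D-1}{32}$, then some MDP in $\mathcal M(D,2,R,\Delta)$ with unique optimal actions has $\liminf_{t\to\infty}P_e(t,w)\ge1/2$.*

*Proof.* (a) Put $z=w\Delta^2$, $\theta=2\Delta$, $\lambda=w\theta$ and $\kappa=m+ke^{-3z/2}$. With $U=0$ at terminal states, define

$$U(s,a)=\theta^{-1}\log \mathbb E\,e^{\theta(r+U(s'))},\qquad U(s)=\max_aU(s,a).$$

Unrolling gives $e^{\theta U(s,a)}=\mathbb Ee^{\theta G}$, where $G\in[0,1]$ is the return of a policy that starts with $a$. Hoeffding's lemma therefore gives $U(s,a)\le Q^*(s,a)+\Delta/4$. Jensen's inequality and induction give $U(s,a)\ge Q^*(s,a)$.

We claim that with $d$ steps remaining,

$$\mathbb Ee^{\lambda\hat Q(s,a)}\le\kappa^{d-1}e^{\lambda U(s,a)},\qquad \mathbb Ee^{\lambda\hat V(s)}\le\kappa^{d}e^{\lambda U(s)}.$$

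The second bound is trivial for $d=0$. If it holds for $d-1$, Jensen's inequality gives $\mathbb E[e^{\theta\hat V(s')}\mid r,s']\le\kappa^{(d-1)/w}e^{\theta U(s')}$. Since $\mathbb Ee^{\lambda\hat Q(s,a)}=(\mathbb Ee^{\theta(r+\hat V(s'))})^w$, the first bound holds for $d$. Summing it over actions gives the second, because suboptimal actions have $U(s,a)\le U(s)-3\Delta/4$.

Fix an optimal root action $a^*$. Its value $\hat Q(s,a^*)$ averages $w$ independent variables in $[0,1]$. Their mean is at least $V^*(s)$, by induction and convexity of the maximum. Hence $\mathbb Ee^{-\lambda\hat Q(s,a^*)}\le e^{-\lambda V^*(s)+z/2}$. By independence and Markov's inequality, each suboptimal $b$ satisfies

$$\Pr\big(\hat Q(s,b)\ge\hat Q(s,a^*)\big)\le\kappa^{D-1}e^{-z}.$$

The hypothesis gives $\kappa\le m(1+1/D)$, and $(1+1/D)^{D-1}\le D$. A union bound and Lemma 1 finish the proof.

(b) The root offers a payoff of $\frac12+2\Delta$ or entry to a deterministic chain of $D-1$ states. At each chain state one may continue, or stop for a fair $0/1$ payoff. Continuing from the last state pays $\frac12+\Delta$. Entering the chain is suboptimal, and all nonzero gaps equal $\Delta$.

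Let $p$ be the probability that $w$ fair coins average at least $\frac12+3\Delta$. A binomial variable with success probability above $1/w$ reaches its mean with probability above $1/4$ (Greenberg and Mohri 2014). For coins of bias $\frac12+3\Delta$ the event thus has probability at least $1/4$, the case $w=1$ being immediate. The divergence of these $w$ coins from fair ones is at most $36w\Delta^2$. Data processing gives $\frac14\log\frac1p-\log2\le36w\Delta^2$, so $(D-1)p\ge2$.

In the tree, consider stopping at the first node whose gamble averages at least $\frac12+3\Delta$. The fraction of chain paths that meet no such node has mean $(1-p)^{D-1}\le1/4$. With probability at least $1/2$ this fraction is below $1/2$, and then entering has tree value above $\frac12+2\Delta$. Apply Lemma 1. □

With $R=D$, part (a) improves on the width (1) for every MDP, though it asserts no rate in $t$. Part (b) shows that the ordinary backup must pay $(R/\Delta)^2\log D$ even without ties. We now remove the dependence on ties and lower this cost to $(R/\Delta)\log D$.

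## Corrected Sparse UCT

Let $v=\lfloor w/2\rfloor$ and $q=\max\{70,\lceil2\log_2k\rceil\}$. For every action at every node, call its first $v$ children *selection children* and the next $v$ *evaluation children*. Working upward, we give each node $u$ a value estimate $Z(u)$, with $Z=0$ at leaves.

**Selecting an action.** If the $l$-th selection child of action $a$ is $u'$ and has reward $r$, let $X_{a,l}$ be $r+Z(u')$ clipped to $[0,1]$. Let $\bar X$ be the vector of averages of these samples. Fix an order on the actions and define

$$g(y)=\text{the first action } a \text{ with } y_a\ge\max_by_b-\Delta/2 .$$

The basic *selector* $\phi^{(2q)}$ is the indicator vector of $g(\bar X)$.

Over a long horizon the rare mistakes of this selector accumulate. To cancel them we use selectors $\phi^{(p)}$, for integer *levels* $p>2q$, whose entries may be negative. Let $\xi$ have independent coordinates, each distributed as $\Delta Y/64$, where $Y$ has density proportional to $(\sin y/y)^{2p}$. Define the smoothed rule

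$$\pi^{(p)}_a(x)=\Pr\big(g(x+\xi)=a\big).$$

For each action $b$, draw an independent Poisson variable $N_b$ with mean $v/4$. Writing $\partial_b$ for differentiation in $x_b$, set

$$A_b=\prod_{l=1}^{\min(N_b,v)}\Big(1+\frac{4X_{b,l}}{v}\,\partial_b\Big),\qquad \phi^{(p)}_a=\Big(\prod_bA_b\,\pi^{(p)}_a\Big)(0).$$

Finally, let $\chi^{(2q)}=\phi^{(2q)}$, and for $p>2q$ define the *correction* $\chi^{(p)}=\phi^{(p)}-\phi^{(p-1)}$.

**Evaluating an action.** Corrections have small means but can be very large. We therefore divide the depth into blocks of doubling length and limit how often each correction is used within a block.

For $j\ge q$, define $F_j(u)=0$ at leaves. At a node with $d\ge1$ steps remaining, put $n=2^j$ and $\ell=\min(n,d)$. A sequence $(p_0,\dots,p_{\ell-1})\in\{2q,\dots,2j\}^\ell$ is *admissible* if each level $p>2q$ occurs at most

$$L_p=\lceil60kn2^{-p}\rceil+2j$$

times. For a path $\gamma=(u_0=u,a_0,u_1,\dots,u_\ell)$ through evaluation children, with total reward $r(\gamma)$, define

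$$W(\gamma)=\sum_{\text{admissible}}\ \prod_{h<\ell}\chi^{(p_h)}_{a_h}(u_h),\qquad F_j(u)=v^{-\ell}\sum_\gamma W(\gamma)\big(r(\gamma)+F_{j+1}(u_\ell)\big).\tag{2}$$

The estimate $Z(u)$ is the average of $r+F_q(u')$ over the evaluation children $u'$ of the action $g(\bar X)$.

> **Algorithm 1: Corrected Sparse UCT**
>
> **Input:** a state, $t$, $w$, and the parameters $D,k,R,\Delta$.
>
> 1. Run up to $t$ rollouts of Sparse UCT, choosing only among actions and children whose subtrees are not yet fully generated.
> 2. If the tree is incomplete, return the root action with the best average.
> 3. Otherwise compute the selectors and $Z$ from the leaves upward.
> 4. Return $g(\bar X)$ at the root.

Each rollout creates a new leaf, so the tree is complete after at most $(kw)^D$ rollouts. The UCB rule affects only the order in which it is generated. We count rollouts and simulator calls, and do not analyze the arithmetic cost of step 3.

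## Analysis of Corrected Sparse UCT

Throughout this section assume

$$v\Delta^2\ge\max\{2^{17},256q\},\qquad v\Delta\ge1024\log_2(2D).\tag{3}$$

A call to $F_q$ invokes $F_j$ at depth $2^j-2^q$ below its starting node. For $j>q$ this can be a non-leaf only if $2^j<2D$. Every level $p>2q$ in use therefore satisfies $p\le2\log_2(2D)\le v\Delta/512$.

Given the state of a node, its selectors are independent of its evaluation children and their subtrees. Its samples $X_{a,l}$ are independent, with means $\mu_a$ that depend only on the state. Call a state $s$ *calibrated* if $|\mu_a-Q^*(s,a)|\le\Delta/8$ for all $a$. Let $e_s$ be the indicator vector of the first optimal action at $s$, and define

$$\|y\|_s=\sum_a|y_a|\,\big(1+\mathrm{gap}(s,a)/\Delta\big).$$

We use the following inequality (Duffin and Schaeffer 1937; Boas 1954, §11.4). If $f$ is entire of exponential type at most $\tau$, and is real with $|f|\le1$ on the real line, then $f'^2+\tau^2f^2\le\tau^2$ there.

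**Lemma 2.** *For each level $p$ in use, the entries of $\phi^{(p)}$ sum to one and $\|\phi^{(p)}\|_1\le e^{kp^2}$. At a calibrated state, $\|\mathbb E\phi^{(p)}-e_s\|_s\le4k2^{-p}$.*

*Proof.* We begin with a bound for $g$ under arbitrary noise $\xi$ at a calibrated state. Put $T=8\|\xi\|_\infty/\Delta$. If $T<1$, every coordinate of $\mu+\xi$ is less than $\Delta/4$ from $Q^*$, so $g(\mu+\xi)$ is the first optimal action. In every case the gap of $g(\mu+\xi)$ is at most $\Delta/2+2(\Delta/8+\|\xi\|_\infty)=(3+T)\Delta/4$. The distribution $\pi$ of $g(\mu+\xi)$ therefore satisfies

$$\|\pi-e_s\|_s\le\mathbb E\Big[\Big(2+\frac{3+T}4\Big)\mathbf 1_{T\ge1}\Big]\le3\sum_b\mathbb E\big(8|\xi_b|/\Delta\big)^p.\tag{4}$$

*The basic selector.* Take $\xi=\bar X-\mu$ and $p=2q$. Integrating Hoeffding's inequality gives $\mathbb E\xi_b^{2q}\le2\,q!/(2v)^q\le(q/v)^q$. By (3), the right side of (4) is at most $3k2^{-2q}$. The other two claims are immediate.

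*The smoothed rule.* Let $p>2q$. We have $|y|^p(\sin y/y)^{2p}\le(\sin y/y)^2$, whose integral is less than $4$. Also $(\sin y/y)^{2p}\ge2/3$ for $|y|\le p^{-1/2}$. Thus $\mathbb E|Y|^p\le3\sqrt p$, and (4) gives

$$\|\pi^{(p)}(\mu)-e_s\|_s\le9k\sqrt p\,8^{-p}\le3k2^{-p}.\tag{5}$$

*The size of the weights.* Put $\tau=128p/\Delta$, so that $\tau\le v/4$. Consider the Banach space of bounded continuous real functions of $x$ whose Fourier transform is supported in $[-\tau,\tau]$ in each coordinate, with the supremum norm. The density of $\xi$ has this Fourier support, so the convolution $\pi^{(p)}_a$ belongs to the space. By the cited inequality and Cauchy–Schwarz, the operator $1+\beta\partial_b$ has norm at most $\sqrt{1+\beta^2\tau^2}$ for real $\beta$. Hence, by (3),

$$\|A_b\|\le(1+16\tau^2/v^2)^{v/2}\le e^{8\tau^2/v}\le e^{p^2}.$$

Every signed sum $\sum_a\pm\pi^{(p)}_a$ has norm at most one, which gives $\|\phi^{(p)}\|_1\le e^{kp^2}$. The entries sum to one because $\sum_a\pi^{(p)}_a\equiv1$ and each $A_b$ fixes constants.

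*The mean of the weights.* Independence gives $\mathbb EA_b=\mathbb E(1+4\mu_b\partial_b/v)^{\min(N_b,v)}$. Without the truncation at $v$ this would equal $e^{\mu_b\partial_b}$, which is translation by $\mu_b$ and has norm one. Since $\|1+4\mu_b\partial_b/v\|\le\sqrt2$,

$$\|\mathbb EA_b-e^{\mu_b\partial_b}\|\le2\,\mathbb E\big[2^{N_b/2}\mathbf 1_{N_b>v}\big]\le2\cdot2^{-v/2}e^{v/4}\le2e^{-v/11}.$$

The $A_b$ are independent, so

$$|\mathbb E\phi^{(p)}_a-\pi^{(p)}_a(\mu)|\le(1+2e^{-v/11})^k-1\le4ke^{-v/11}.$$

In $\|\cdot\|_s$ this error is at most $8k^2\Delta^{-1}e^{-v/11}$. That is at most $2^{-p}$, because $v/11\ge46p/\Delta$ and $8k^2\le2^p$. Adding (5) proves the lemma. □

The next lemma shows that the limits $L_p$ cost little accuracy. Bounding all discarded terms by their absolute values would lose a factor exponential in the block length. Inclusion–exclusion over the levels preserves the cancellation that we need.

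**Lemma 3.** *Suppose all nonterminal states with at most $d$ steps remaining are calibrated, and $u$ has at most $d$ steps remaining. Then $F_q(u)$, and every $F_j$ that it invokes, has mean within $\Delta/32$ of $V^*$ at the state where it is called.*

*Proof.* Consider a call to $F_j$ at a nonterminal state $s$, with $n$ and $\ell$ as in (2). Let $f(s')$ be the mean of $F_{j+1}$ at $s'$, and suppose $|f-V^*|\le b$.

For complex variables $x=(x_p)_{2q<p\le2j}$, define action weights at each state $s'$ by

$$\psi_x=\mathbb E\chi^{(2q)}+\sum_px_p\,\mathbb E\chi^{(p)}.$$

These weights sum to one, and equal $\mathbb E\phi^{(2j)}$ when all $x_p=1$. With $\epsilon_p=12k2^{-p}$, Lemma 2 gives

$$\|\psi_x-e_{s'}\|_{s'}\le\vartheta(x):=\frac{4k}{n^2}+\sum_p|x_p-1|\,\epsilon_p .$$

Back up $f$ for $\ell$ steps using the true transitions and the weights $\psi_x$. Let $\Psi(x)$ be the result at $s$, minus $V^*(s)$. One backup turns a uniform error bound $b'$ into at most

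$$\sum_a|\psi_{x,a}|\big(\mathrm{gap}(s',a)+b'\big)\le\vartheta\Delta+(1+\vartheta)b'.$$

Thus $b'+\Delta$ grows by a factor of at most $1+\vartheta$ per step, and

$$|\Psi(x)|+\Delta\le e^{n\vartheta(x)}(b+\Delta).\tag{6}$$

The function $\Psi$ is a polynomial in which the exponent of $x_p$ counts uses of level $p$. The selectors along a path are independent given its states. So $\mathbb EF_j-V^*(s)$ is the sum of those coefficients of $\Psi$ whose exponent of $x_p$ is at most $L_p$ for every $p$.

For a set $S$ of levels, let $\Psi_S$ be the sum of the coefficients whose exponent exceeds $L_p$ for every $p\in S$. Inclusion–exclusion gives

$$\mathbb EF_j-V^*(s)=\sum_S(-1)^{|S|}\Psi_S .$$

To bound $\Psi_S$, set $x_p=1$ outside $S$ and apply Cauchy's coefficient estimate on $|x_p|=2$ for $p\in S$. Using (6), $\sum_{i>L}2^{-i}=2^{-L}$ and $L_p\ge5n\epsilon_p+2j$, we obtain

$$|\Psi_S|\le(b+\Delta)\,e^{4k/n}\prod_{p\in S}2^{-L_p}e^{3n\epsilon_p}\le(b+\Delta)\,e^{4k/n}\,n^{-2|S|}.$$

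For $S=\emptyset$, (6) gives the same bound on $|\Psi_\emptyset|+\Delta$. There are at most $2j\le n$ levels, so

$$|\mathbb EF_j-V^*(s)|+\Delta\le(b+\Delta)\,e^{4k/n}(1+n^{-2})^{n}\le(b+\Delta)\,e^{5k/n}.$$

Start from $b=0$ at the leaves and multiply over $n=2^q,2^{q+1},\dots$. The bias is at most $\Delta(e^{10k2^{-q}}-1)$. This is below $\Delta/32$, since $k2^{-q}\le2^{-35}$. □

The bias is therefore small at every horizon. It remains to check that the branching of the tree absorbs the large weights.

**Lemma 4.** *Under the hypotheses of Lemma 3, $\operatorname{Var}F_q(u)\le8$.*

*Proof.* Put $\omega_{2q}=1$ and $\omega_p=2e^{kp^2}$ for $p>2q$, so that $\|\chi^{(p)}\|_1\le\omega_p$. For the block of $F_j$, let $B_j$ be the sum of $\prod_h\omega_{p_h}$ over admissible sequences. Summing over paths from the bottom of the block upward gives

$$|W(\gamma)|\le B_j,\qquad v^{-\ell}\sum_\gamma|W(\gamma)|\le B_j.\tag{7}$$

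The first block has no corrections, so $B_q=1$. For $j>q$, with $p$ ranging over $2q<p\le2j$, admissibility gives

$$B_j\le\prod_p(2^p\omega_p)^{L_p}\Big(1+\sum_p2^{-p}\Big)^{n}.$$

Now use $\log(2^p\omega_p)\le2kp^2$, $L_p\le60kn2^{-p}+3j$, $k^2\le2^q$ and $j>q\ge70$:

$$\log B_j\le121\,nk^2\sum_{p>2q}p^22^{-p}+48kj^4\le n\Big(121\sum_{p>140}p^22^{-p/2}+48j^42^{-j/2}\Big)\le n\log2 .$$

Hence $B_j\le2^n$.

We show that $\operatorname{Var}F_j\le8B_j^2$ by downward induction on $j$. Condition on the outcomes and selectors within the block. By Lemma 3 and (7), the conditional mean of $F_j$ has absolute value at most $2B_j$.

If $\ell<n$, the block ends at the leaves and no randomness remains. Otherwise the values $F_{j+1}(u_\ell)$ are conditionally independent. Each has variance at most $8B_{j+1}^2\le8\cdot16^n$, and by (7) their squared coefficients sum to at most $v^{-n}B_j^2$. As $v\ge32$,

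$$\operatorname{Var}F_j\le B_j^2\big(4+8(16/v)^n\big)\le8B_j^2 .$$

Taking $j=q$ completes the proof. □

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every MDP in $\mathcal M(D,k,R,\Delta)$ and every $0<\delta<1$, if*

$$w\ge C\left(\frac{R^2}{\Delta^2}\log\frac k\delta+\frac R\Delta\log D\right),$$

*then Corrected Sparse UCT, given $D,k,R,\Delta$, satisfies $P_e(t,w)\le\delta$ for all $t\ge(kw)^D$. In particular, $P_e(t,w)\le(kw)^D/t+\delta$ for all $t\ge1$.*

*Proof.* Since $q=O(\log k)$, a large enough $C$ ensures (3) and $v\Delta^2\ge32\log(2k/\delta)$.

We show by induction on the number $d$ of remaining steps that a node $u$ with state $s$ satisfies $\mathbb E|Z(u)-V^*(s)|\le\Delta/8$. This is trivial for $d=0$. Suppose it holds below $d$. Since $r+V^*(s')\in[0,1]$, clipping cannot increase the error of a selection sample. All nonterminal states with at most $d$ steps remaining are therefore calibrated.

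By Lemmas 3 and 4, the average of $r+F_q(u')$ over the evaluation children of any action $a$ has mean within $\Delta/32$ of $Q^*(s,a)$. Its variance is at most $(8+4)/v$, where the $4$ accounts for the random outcome. The action $g(\bar X)$ is independent of these averages. By Lemma 2 its expected gap is at most $4k2^{-2q}\Delta\le\Delta/32$. Hence

$$\mathbb E|Z(u)-V^*(s)|\le\frac\Delta{32}+\frac\Delta{32}+\sqrt{\frac{12}v}\le\frac\Delta8 ,$$

which completes the induction.

The root is thus calibrated, and $g(\bar X)$ is optimal unless $\|\bar X-\mu\|_\infty\ge\Delta/8$. By Hoeffding's inequality this has probability at most $2ke^{-v\Delta^2/32}\le\delta$. □

The proof takes no union bound over nodes or depths. Below the root it needs accuracy only in expectation. The horizon enters only through the second condition of (3), which supplies enough samples for the highest level of correction.

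## Lower Bounding the Width

To show that both terms of Theorem 1 are necessary, we construct two populations of gambles. They cannot be told apart from $w$ plays of each gamble, but one is slightly more valuable to a player who may decline the bad gambles.

We use Bernstein's growth bound (see Lorentz 1966). A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ has modulus at most $|y+\sqrt{y^2-1}|^n$ at any complex $y$, where the branch makes this modulus at least one. Write $x_+=\max(x,0)$.

**Lemma 5.** *Let $\Delta\le1/100$, $E_-=[-\frac12,-7\Delta]$ and $E_+=[7\Delta,\frac12]$. There are a number $\eta\in(0,\Delta]$ with $\log(1/\eta)=O(w\Delta+\log(1/\Delta))$ and probability measures $\nu_0,\nu_1$ on $E_-\cup E_+$, with equal moments up to order $w$, such that*

$$\int x_+\,d\nu_1-\int x_+\,d\nu_0=\eta,\qquad \nu_0(E_+)+\nu_1(E_+)\le\frac{\eta}{16\Delta}.$$

*Proof.* Suppose a real polynomial $f$ of degree at most $w$ has $|f|\le\eta\le\Delta$ on $E_-$ and $|f(x)-x|\le16\Delta$ on $E_+$. Put $\beta=35\Delta$. Then $|f|\le1$ on $E_-\cup E_+$ and $f(\beta)\ge19\Delta$.

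Write $f(x)=f_0(x^2)+xf_1(x^2)$. On $[49\Delta^2,\frac14]$ we have $|f_0|\le1$ and $|f_1|\le1/(7\Delta)$. For complex $|x|\le16\beta$, the point $x^2$ lies within $O(\Delta^2)$ of the left end of this interval. The growth bound therefore gives $|f(x)|\le M:=81e^{C_1w\Delta}$ on that disc, for an absolute constant $C_1$.

By Cauchy's estimate, the Taylor polynomial $f_{<n}$ of degree below $n$ at zero is within $2M16^{-n}$ of $f$ on $[-\beta,\beta]$. So $|f_{<n}|\le\eta+2M16^{-n}$ on $[-\beta,-\beta/5]$. The increasing affine map of this interval onto $[-1,1]$ sends $\beta$ to $4$, and $4+\sqrt{15}<8$. A second use of the growth bound gives

$$19\Delta\le f(\beta)\le8^n\eta+4M2^{-n}.$$

Choose $n=\lceil\log_2(4M/\Delta)\rceil$ and $\eta=8^{-n}\Delta$. The right side is then at most $2\Delta$, so for this $\eta$ no such $f$ exists.

Give continuous functions on $E_-\cup E_+$ the norm $\max\{\sup_{E_-}|f|/\eta,\ \sup_{E_+}|f|/(16\Delta)\}$. We have shown that $x_+$ is at distance at least one from the polynomials of degree at most $w$. By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\sigma$ annihilates these polynomials and satisfies

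$$\epsilon:=\int x_+\,d\sigma\ge\eta\,|\sigma|(E_-)+16\Delta\,|\sigma|(E_+).$$

Its positive and negative parts have equal mass. Scale $\sigma$ so that they are probability measures $\nu_1$ and $\nu_0$. Then $\epsilon\ge2\eta$ and $\epsilon\ge16\Delta(\nu_0(E_+)+\nu_1(E_+))$. Finally, multiply both measures by $\eta/\epsilon$ and place the remaining mass at $-\frac12$. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\Delta\le R/100$ and $0<\delta\le1/8$. If a width-$w$ planner errs with probability at most $\delta$ on every MDP in $\mathcal M(D,k,R,\Delta)$, then*

$$w\ge c_0\left(\frac{R^2}{\Delta^2}\log\frac k\delta+\frac R\Delta\log D\right).$$

*This remains true if only finite MDPs with a single final payoff are considered.*

*Proof.* The first term follows from a standard bandit argument. Let $M_a$ be the one-decision problem with $0/1$ payoffs in which action $a$ has mean $\frac12+\Delta$ and the others have mean $\frac12$. Under $M_1$, some $b\ne1$ is recommended with probability at most $\delta/(k-1)$. Under $M_b$ it is recommended with probability at least $7/8$. The divergence between the two tree distributions is at most $10w\Delta^2$, so data processing gives

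$$10w\Delta^2\ge\frac78\log\frac{k-1}\delta-\log2\ge\frac13\log\frac k\delta.\tag{8}$$

For the second term, take $\eta,\nu_0,\nu_1$ from Lemma 5. By (8), $w\Delta=\Omega(1/\Delta)$, so $\log(1/\eta)=O(w\Delta)$. It therefore suffices to show that $D<1/\eta$. Suppose otherwise.

Put $\alpha_i=\nu_i(E_+)$, and define $\rho$ by $(1-\rho)(\frac12+\int x_+\,d\nu_0)=\frac12$. Then $0\le\rho\le\min(\alpha_0,\frac12)$.

For $i\in\{0,1\}$ we build a random MDP with layers $h=0,\dots,H-1$, where $H$ is chosen below. Each layer has $N$ states, and each state receives an independent hidden type $x\sim\nu_i$. There are two actions.

- *Stop* ends the episode with a $0/1$ payoff of mean $\frac12+x$.
- *Continue* ends the episode with payoff $\frac12$ in layer $0$. In a higher layer it ends the episode with payoff $0$ with probability $\rho$, and otherwise moves to a uniformly random state one layer down.

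The root forms layer $H$. It offers *continue* or a sure payoff of $\frac12+2\Delta$.

As $N\to\infty$, the value of continuing in layer $h$ converges in probability to $\frac12+y_h$, where

$$y_0=0,\qquad \tfrac12+y_{h+1}=(1-\rho)\Big(\tfrac12+\int\max(x,y_h)\,d\nu_i\Big).$$

For $i=0$ this gives $y_h=0$ throughout. For $i=1$, as long as $0\le y_h\le4\Delta$, we have $y_{h+1}=(1-\rho)(\eta+(1-\alpha_1)y_h)$, and hence

$$\eta\ge y_{h+1}-y_h\ge\eta/2-(\alpha_0+\alpha_1)y_h\ge\eta/4 .$$

Let $H$ be the first index at which this sequence exceeds $4\Delta$, and use the same $H$ for both values of $i$. Episodes have at most $H+1\le16\Delta/\eta+2\le1/\eta\le D$ steps.

All limiting gaps between the two actions are at least $2\Delta$, both in the layers and at the root. With probability tending to one, the MDP thus belongs to the class. Its optimal root action is then the sure payoff for $i=0$ and *continue* for $i=1$.

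Now average the distribution of the sparse tree over the types. The outcomes of *continue* are independent of the types and have the same distribution for both $i$. With probability tending to one, no layer state appears twice in the tree. Given this, each layer node has its own independent type, which affects only its $w$ *stop* payoffs. The probability of any sequence of these payoffs is a polynomial of degree at most $w$ in $x$, so it has the same integral under $\nu_0$ and $\nu_1$.

The two tree distributions therefore have total variation distance tending to zero. The planner's two average error probabilities sum to at least $1-o(1)$, which contradicts $\delta\le1/8$. □

The bound carries over to rewards in $[0,1]$. Use the instances above with horizon and return range both equal to $\lfloor D/2\rfloor$, and pay out the final amount evenly over $\lfloor D/2\rfloor$ further forced steps. These steps change no gap and reveal nothing beyond the payoff.

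**Corollary 1.** *For horizon $D\ge2$, at most $k$ actions, rewards in $[0,1]$, minimum gap at least $\Delta$, $\Delta\le D/300$ and $\delta\le1/8$, the least width at which some planner guarantees error probability at most $\delta$ is*

$$\Theta\!\left(\frac{D^2}{\Delta^2}\log\frac k\delta+\frac D\Delta\log D\right).$$

## Summary of Results

Table 1 compares the bounds in the original setting of rewards in $[0,1]$ and minimum gap $\Delta$.

| Planner | Width | Statement |
|---|---|---|
| Sparse UCT, 2009 analysis | $\tilde O(D^5/\Delta^2)$ | stated error $\mathrm{poly}(1/t)+\delta$ |
| Sparse UCT, at most $m$ optimal actions per state | $\frac{D^2}{\Delta^2}\big((D-1)\log m+\log\frac{kD}\delta\big)$ | error at most $\delta$ as $t\to\infty$ |
| Corrected Sparse UCT, $\Delta$ known | $O\big(\frac{D^2}{\Delta^2}\log\frac k\delta+\frac D\Delta\log D\big)$ | error at most $\delta$ for $t\ge(kw)^D$ |
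| Any width-$w$ planner | $\Omega\big(\frac{D^2}{\Delta^2}\log\frac k\delta+\frac D\Delta\log D\big)$ | necessary for $\Delta\le D/300$, $\delta\le1/8$ |

Table 1: Sufficient and necessary sampling widths.

Whenever $\Delta\le D/\log D$, the first term of the optimal width dominates. The horizon then matters only because it sets the scale of the returns.

## Conclusion and Discussion

Under the minimum gap assumption, and for small $\Delta/R$ and $\delta$, we have determined the necessary sampling width up to an absolute constant. Apart from the range of returns, the polynomial horizon factors in (1) are avoidable. A term of order $(R/\Delta)\log D$ is not, because a long episode can accumulate advantages that $w$ samples per node cannot reveal.

We have not optimized the constants. The signed corrections begin only at depth $2^q$, so at practical horizons the algorithm reduces to sample splitting with the rule $g$. The corrections are what make the bound hold uniformly in $D$.

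Two questions remain. Our backup uses a known lower bound on the gap, and we do not know whether the same width suffices without one. Our guarantee also waits for the whole tree. It would be useful to combine the optimal width with a search that stops early on easy problems.
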